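# On the Exact Number of Measurement Vectors Needed for Joint Support Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many noisy measurement vectors are needed to recover the joint support of sparse signals acquired through one common random matrix. The non-zero coefficients are independent with a common sub-Gaussian law, and each measurement vector has its own noise variance. The support size $s$ is a power of the number of measurements $m$. In particular, it may exceed $m^2$, where covariance-based methods stop working. We prove a sharp threshold, including its constant: above it a polynomial-time algorithm succeeds, and below it every estimator fails. The threshold depends on the coefficient law only through the two non-zero cumulants whose orders surround $\log s/\log m$, and it jumps by a power of $m$ whenever such an order is crossed. Beyond $m^2$, the optimal number of errors also falls abruptly from a power of $m$ to zero.

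## 1 Introduction

In the multiple measurement vector (MMV) problem, $K$ sparse signals share an unknown support and are observed through the same matrix, whose columns are called *atoms*. The number of measurements per signal and the noise level are often fixed by the hardware, while $K$ can be increased. One would therefore like to know what a large $K$ can compensate for, and at what price.

Determe, Louveaux, Jacques and Horlin [1] study this question for simultaneous orthogonal matching pursuit (SOMP) with unequal noise variances. They obtain a sufficient value of $K$ when the correct atoms are linearly independent and the signal-to-noise ratio (SNR) exceeds a floor. They fit its constants by simulation, with uniformly random atoms and $\pm1$ coefficients, and find that it underestimates the benefit of unequal variances. They also observe that, as $K\to\infty$, the SOMP metric is biased by the way correlations are distributed across the signals.

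We compute the optimal $K$ for the model of those simulations, with a general coefficient law. The shape of the distribution across the signals, which is a nuisance in [1], turns out to be what makes very large supports recoverable.

### 1.1 Objective and signal model

The objective is to recover $\mathcal S\subseteq[n]$, with $|\mathcal S|=s$, from $\Phi=(\phi_1,\dots,\phi_n)$ and

$$y_k=\sum_{j\in\mathcal S}X_{j,k}\,\phi_j+e_k,\qquad e_k\sim\mathcal N(0,\sigma_k^2I_m),\qquad k\in[K].\tag{1}$$

The atoms are uniform on the unit sphere of $\mathbb R^m$. The $X_{j,k}$ follow a fixed sub-Gaussian law $\nu$ with mean $0$ and variance $1$. All these variables are independent, and $s$, $\nu$ and the $\sigma_k$ are known.

Let $v_k:=\sigma_k^2+s/m$ be the power of noise plus interference. We let $m\to\infty$ and assume that, for arbitrary constants $0<\alpha<\beta$, $0<c_0\le1$ and $C_0$,

$$s=m^{\alpha+o(1)},\quad n=m^{\beta+o(1)},\quad v_k\ge m^{c_0},\quad m^{-C_0}\le\sigma_k\le m^{C_0},\quad K\le m^{C_0}.\tag{2}$$

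The condition on $v_k$ holds automatically for some $c_0$ when $\alpha>1$. When $\alpha\le1$, it means that the SNR is low.

### 1.2 Detailed contribution

Let $\kappa_r$ be the $r$-th cumulant of $\nu$ and let $\mathcal O:=\{r\ge2:\kappa_r\ne0\}$. We assume $\alpha\notin\mathcal O$. Our result involves four quantities:

- The order $q:=\min\{r\in\mathcal O:r>\alpha\}$. By Marcinkiewicz's theorem [2], it exists unless $\nu$ is Gaussian and $\alpha>2$, a case we exclude.
- The order $p:=\max\{r\in\mathcal O\cup\{0\}:r<\alpha\}$.
- The information per atom, $\displaystyle\Lambda:=\frac{\kappa_q^2}{2\,q!}\sum_{k=1}^Kv_k^{-q}$.
- The constants $\rho_d:=(\sqrt{\alpha-d}+\sqrt{\beta-d})^2$, for $p\le d<\alpha$.

Theorems 1 and 2 show that **exact recovery has a sharp threshold at $\Lambda=\rho_p\log m$, and that this threshold is attained in polynomial time.** For equal noise variances, the critical number of measurement vectors is

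$$\boxed{\;K^\star\sim\frac{2\,q!}{\kappa_q^2}\Big(\sigma^2+\frac sm\Big)^{q}\left(\sqrt{\log\frac{s}{m^p}}+\sqrt{\log\frac{n}{m^p}}\right)^2.\;}\tag{3}$$

For $\pm1$ coefficients and $v=\sigma^2+s/m$, the first cases are as follows.

| Range | $(p,q)$ | $K^\star$ |
|---|---|---|
| $0<\alpha<2$ | $(0,2)$ | $4\,v^2\big(\sqrt{\log s}+\sqrt{\log n}\big)^2$ |
| $2<\alpha<4$ | $(2,4)$ | $12\,v^4\big(\sqrt{\log(s/m^2)}+\sqrt{\log(n/m^2)}\big)^2$ |
| $4<\alpha<6$ | $(4,6)$ | $\frac{45}{8}\,v^6\big(\sqrt{\log(s/m^4)}+\sqrt{\log(n/m^4)}\big)^2$ |

The problem thus has no SNR floor and, for non-Gaussian coefficients, no polynomial ceiling on the support size. The noise profile matters only through $\sum_kv_k^{-q}$.

We also show that $\Lambda=\rho_d\log m$ is the threshold for making at most $m^d$ errors. As $\Lambda$ grows, the exponent of the optimal number of errors decreases continuously to $p$. All the remaining errors then disappear at once.

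### 1.3 Related work

Average-case guarantees for greedy and convex methods, with $s\le m$, appear in [3, 4]. Jin and Rao [5] obtain sharp limits when $s$ and $K$ are fixed.

Covariance-based methods reach supports of size about $m^2$ [6, 7]. The closest result for a common matrix is that of Fengler, Haghighatshoar, Jung and Caire [7]. For complex Gaussian coefficients and $s\lesssim m^2/\log^2n$, they show that $(\sigma^2+s/m)^2$ vectors suffice up to logarithmic factors. Ramesh, Murthy and Tyagi [8] use a fresh matrix for every vector. They prove that order $(s/m)^2\log n$ is optimal for noiseless Gaussian signals with $\log^2s\le m<s/2$. Equation (3) shows that, with a common matrix, this quadratic law ends at $\alpha=2$.

It is classical that higher cumulants can identify more sources [9, 10]. To our knowledge, the optimal $K$ beyond $m^2$ was not known even up to polynomial factors. The main difficulty is the lower bound, because the likelihood is a high-dimensional mixture and the low-order cumulants can be estimated very accurately.

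Several ingredients have antecedents. The form of $\rho_d$ comes from variable selection in the Gaussian sequence model [11], and a rough estimate followed by a correction stage is used in [12]. Lemma 2 uses the decoupling and order-statistics method developed for matrices with heavy-tailed columns [13]. Averaging characteristic functions over random weights follows [14]. Lemma 5 is a cavity argument [15], related to conditional central limit theorems for random projections [16].

### 1.4 Outline

Section 2 describes the algorithm and Section 3 collects standard tools. Sections 4 and 5 establish the two sides of the threshold. The longer proofs are in the Appendix.

### 1.5 Conventions

The letters $c,C$ denote positive constants that may depend on any fixed parameter and may change from line to line. Estimates hold for large $m$, uniformly in $k$. A quantity is *negligible* if it is $O(m^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $v_*:=\min_kv_k$, and $\Phi_{\mathcal S}$ for the atoms indexed by $\mathcal S$. The product $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\mathbb C^m$. The density of $\mathcal N(0,\tau I)$ is $\gamma_\tau$, and $\|\cdot\|_{TV}$ is the $L^1$ norm of a density.

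## 2 A two-stage cumulant algorithm

For $r\ge2$, define the homogeneous polynomial

$$C_r(w):=\kappa_r\sum_{j\in\mathcal S}\langle\phi_j,w\rangle^r-\mathbf 1_{r=2}\,\frac sm\langle w,w\rangle .$$

For a unit vector $\phi$, $C_r(\phi)$ is the $r$-th cumulant of $\langle\phi,y_k\rangle$ given $\Phi$, minus $v_k$ when $r=2$. It does not depend on $k$. Let $H_r$ be the monic Hermite polynomial of degree $r$, and set

$$W_r:=\sum_kv_k^{-r},\qquad \widehat M_r(\phi):=\frac1{W_r}\sum_kv_k^{-r/2}H_r\Big(\frac{\langle\phi,y_k\rangle}{\sqrt{v_k}}\Big).$$

The estimates $\widehat C_r(\phi)$ are defined by the formal identity

$$\sum_{r\ge2}\widehat C_r\frac{\zeta^r}{r!}=\log\Big(1+\sum_{r\ge2}\widehat M_r\frac{\zeta^r}{r!}\Big).$$

Put $B_2:=0$, and $B_q:=s\,\mathbb E\langle\phi_1,\phi_2\rangle^q$ for $q\ge3$. When $p\ge2$, split the $m$ coordinates into $p$ blocks whose sizes differ by at most one. Let $\phi^{(l)}$ be $\phi$ with its entries outside block $l$ set to zero, and put

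$$G_{ij}:=p^p\prod_{l=1}^p\langle\phi_i^{(l)},\phi_j^{(l)}\rangle .$$

> **Algorithm 1.** The parameter is $d\in[p,\alpha)$. Exact recovery uses $d=p$.
>
> 1. For $j\in[n]$, compute $Z_j\leftarrow\widehat C_q(\phi_j)/\kappa_q-B_q$.
> 2. Set $\mathcal S_0\leftarrow\{j:Z_j>\sqrt{(\beta-d)/\rho_d}\}$. If $p=0$ or $d>p$, return $\mathcal S_0$.
> 3. For $j\in[n]$, compute
> $$V_j\leftarrow\frac{p^p}{2^p\,p!\,\kappa_p}\sum_{\epsilon\in\{\pm1\}^p}\epsilon_1\cdots\epsilon_p\,\widehat C_p\Big(\sum_l\epsilon_l\phi_j^{(l)}\Big).$$
> 4. For $t=0,\dots,\lceil\log_2n\rceil$, set $\mathcal S_{t+1}\leftarrow\{j:V_j-\sum_{i\in\mathcal S_t\setminus\{j\}}G_{ij}>1/2\}$.
> 5. Return the last set.

The two orders play complementary roles. Order $q$ separates all $s$ atoms but is estimated noisily. Order $p$ is estimated almost exactly but separates only about $m^p$ atoms, so it is applied to the errors of the first stage.

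## 3 Technical prerequisites

### 3.1 Hermite polynomials and moment inequalities

For standard Gaussian $g$ (scalar or vector) and unit vectors $\phi,\phi'$,

$$H_r(u)=\mathbb E(u+\mathrm ig)^r,\qquad\sum_rH_r(u)\frac{\zeta^r}{r!}=e^{u\zeta-\zeta^2/2},\qquad\mathbb E\,H_r(\langle\phi,g\rangle)H_r(\langle\phi',g\rangle)=r!\langle\phi,\phi'\rangle^r.$$

Let $b\ge2$. *Hypercontractivity* [17] states that a polynomial $P$ of degree $D$ in independent signs or standard Gaussians satisfies $\|P\|_{L^b}\le C_{b,D}\|P\|_{L^2}$. The *Marcinkiewicz–Zygmund inequality* gives $\|\sum_{i\le N}U_i\|_{L^b}\le C_b\sqrt N\max_i\|U_i\|_{L^b}$ for independent centered $U_i$. By Markov's inequality, if $\|U\|_{L^b}\le m^{o(1)}$ for every $b$, then $|U|\le m^\eta$ w.o.p. for every $\eta>0$.

### 3.2 Random atoms

Call $\mathcal S$ *admissible* if $s-2\sqrt s\log m\le|\mathcal S|\le s$. The vectors $\sqrt m\,\phi_j$ are isotropic and sub-Gaussian. Hence [18, Theorem 4.6.1] gives, w.o.p., $\|\Phi_{\mathcal S}\Phi_{\mathcal S}^{\mathrm T}-\frac{|\mathcal S|}mI\|_{2\to2}\le C(1+\sqrt{|\mathcal S|/m})$. For admissible $\mathcal S$, this implies

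$$\big\|\Phi_{\mathcal S}\Phi_{\mathcal S}^{\mathrm T}-\tfrac smI\big\|_{2\to2}\le C\sqrt{v_*}.\tag{4}$$

Condition on $\Phi$ satisfying (4). Projections of $y_k/\sqrt{v_k}$ on unit vectors are then uniformly sub-Gaussian. Their joint cumulants of order $r\ge3$ are at most $|\kappa_r|\,\|\Phi_{\mathcal S}\|_{2\to2}^2v_k^{-r/2}$ in absolute value. Therefore *their joint moments of any fixed order are within $Cv_*^{-1/2}$ of those obtained for a standard Gaussian vector*. Similarly, for unit $\phi$,

$$|C_r(\phi)|\le Cv_*^{(r-1)/2}\qquad(r\ge2).\tag{5}$$

Let $\xi$ be a coordinate of $\sqrt m\,\phi_1$, and let $x,x'\sim\nu$ be independent. For all real $t$,

$$\mathbb P\big[\sin^2(t\xi(x-x'))\ge c\min(1,t^2)\big]\ge c.\tag{6}$$

Indeed, $|x-x'|\ge c$ with probability at least $c$, and the density of $\xi$ is bounded below on $[1,2]$. Moreover, for every $a$, $\sin^2(a\xi)\ge c\min(1,a^2)$ on a fixed proportion of that interval.

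### 3.3 Edges of the hypercube

In any family of $N$ sets, at most $\frac12N\log_2N$ pairs differ in exactly one element [19].

## 4 Upper bound on the number of measurement vectors

The first lemma shows that the cumulant estimates have Gaussian tails with the exact constant.

**Lemma 1.** *Assume $W_q\ge1$, and fix $t>0$ and $2\le r\le q$. Uniformly over $\Phi$ satisfying (4) and over unit vectors $\phi$,*

$$\mathbb P\Big[|\widehat C_r(\phi)-C_r(\phi)|\ge t\sqrt{2\,r!\log m/W_r}\ \Big|\ \Phi\Big]\le m^{-t^2+o(1)}.$$

The errors of the first stage depend on $\Phi$, so the second stage needs a bound valid for all error patterns.

**Lemma 2.** *Let $p\ge2$ and $\eta>0$. With probability tending to one, for all $N\le m^{p-\eta}$ and all $e,f\in\{0,\pm1\}^n$ with at most $N$ non-zero entries each,*

$$\Big|\sum_{i\ne j}e_if_jG_{ij}\Big|\le N/20.$$

**Theorem 1.** *Assume (2), fix $d\in[p,\alpha)$ and $\varepsilon>0$, and suppose that $\Lambda\ge(1+\varepsilon)\rho_d\log m$. For any support of size $s$, with probability tending to one, $|\mathcal S_0\triangle\mathcal S|\le m^{d-c}$. If $d=p$, Algorithm 1 returns $\mathcal S$ with probability tending to one.*

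*Proof.* Put $a:=\mathbb E\langle\phi_1,\phi_2\rangle^q=o(1)$. Then

$$C_q(\phi_j)/\kappa_q-B_q=(1-a)\mathbf 1_{j\in\mathcal S}+\sum_{i\in\mathcal S\setminus\{j\}}\big(\langle\phi_i,\phi_j\rangle^q-a\big).$$

Given $\phi_j$, the terms of the sum are independent and centered. Its $L^b$ norms are therefore at most $C\sqrt{s/m^q}$. Since $q>\alpha$, the right-hand side is $\mathbf 1_{j\in\mathcal S}+o(1)$ for all $j$, w.o.p.

By Lemma 1, $Z_j$ deviates from this value by more than $t\sqrt{\log m/\Lambda}$ with probability at most $m^{-t^2+o(1)}$. The threshold of step 2 lies at distance $\sqrt{(\beta-d)/\rho_d}$ from $0$ and $\sqrt{(\alpha-d)/\rho_d}$ from $1$. Hence

$$\mathbb E|\mathcal S_0\triangle\mathcal S|\le m^{\beta-(1+\varepsilon)(\beta-d)+o(1)}+m^{\alpha-(1+\varepsilon)(\alpha-d)+o(1)}\le m^{d-\varepsilon(\alpha-d)+o(1)}.$$

Markov's inequality proves the first claim. When $d=p=0$, it gives $\mathcal S_0=\mathcal S$.

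Now let $d=p\ge2$. The polarization identity $\sum_\epsilon\epsilon_1\cdots\epsilon_p(\sum_l\epsilon_lt_l)^p=2^pp!\prod_lt_l$ shows that step 3 would return $\sum_{i\in\mathcal S}G_{ij}$ if $\widehat C_p$ were replaced by $C_p$. The arguments of $\widehat C_p$ are unit vectors, and $W_p\ge v_*W_q\ge m^{c_0}$. Lemma 1 and a union bound thus give $V_j=\sum_{i\in\mathcal S}G_{ij}+o(1)$ for all $j$. Concentration on the sphere gives $G_{jj}=1+o(1)$ for all $j$.

Let $e:=\mathbf 1_{\mathcal S}-\mathbf 1_{\mathcal S_t}$ have $N\le m^{p-c}$ non-zero entries. An index $j$ can be misclassified by $\mathcal S_{t+1}$ only if $|\sum_{i\ne j}G_{ij}e_i|\ge1/4$. If $N=0$, there is no such index. If $N\ge1$, there are fewer than $N/2$. Otherwise, placing the signs of these sums on $\lceil N/2\rceil$ such indices would give a vector $f$ contradicting Lemma 2. The number of errors is halved at each iteration and so reaches zero. ∎

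## 5 Lower bound on the number of measurement vectors

For $\alpha>2$, comparing two neighboring supports cannot give (3), because the covariance tells them apart with far fewer vectors. We first remove the low-order cumulants from the data and replace them by a short message. We then show that the remaining data leave more uncertainty than any such message can resolve.

### 5.1 Regular experiments

An *experiment* assigns positive probability densities $f_k(\cdot\mid\Phi_{\mathcal S})$ on $\mathbb R^m$, $k\in[K]$, to each set of active atoms. One observes independent draws $z_k$ from them. For a unit vector $\phi$, let

$$\Delta_k(\phi):=\frac{f_k(z_k\mid\Phi_{\mathcal S}\cup\{\phi\})}{f_k(z_k\mid\Phi_{\mathcal S})}-1 .$$

The experiment is *regular with weights* $\lambda_k$, where $m^{-C}\le|\lambda_k|\le m^{-c}$, if the following hold uniformly over admissible $\mathcal S$.

- **(R1)** Let $\phi$ and the active atoms be independent and uniform, and draw $z_k$ from either of the two densities above. Then, w.o.p.,
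$$|\langle\phi,z_k\rangle|\le\log m\quad\text{and}\quad\Big|\Delta_k(\phi)-\frac{\lambda_k}{\sqrt{q!}}H_q(\langle\phi,z_k\rangle)\Big|\le m^{-c}|\lambda_k|.$$
- **(R2)** W.o.p. over $\Phi_{\mathcal S}$, for all unit $\phi,\phi'$, the joint moments of $\langle\phi,z_k\rangle$ and $\langle\phi',z_k\rangle$ of order at most $4q$ under $f_k(\cdot\mid\Phi_{\mathcal S})$ are within $m^{-c}$ of those obtained for a standard Gaussian vector.

### 5.2 Supports larger than $m^2$

Let $\alpha>2$ and $\delta:=m^{-(\alpha-2)/8}$, and fix $D\ge q$. For a polynomial $F$ on $\mathbb C^m$, let $\|F\|^2:=\mathbb E|F(y+\mathrm ig)|^2$, where $y,g$ are independent standard Gaussian vectors.

Let $\mathbf P=(P_2,\dots,P_D)$, where $P_r$ is a real homogeneous polynomial of degree $r$. Call $\mathbf P$ *small* if $\|P_r\|\le C\delta^r$ for all $r$. Let $F_{\mathbf P}$ be the part of degree at most $D$ of $\exp(\sum_rP_r)$. Finally, let $\mathcal E(\tau,\mathbf P)$ be the signed measure with Laplace transform $e^{\tau\langle w,w\rangle/2}F_{\mathbf P}(w)$.

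The next lemma is an Edgeworth expansion of arbitrary polynomial accuracy in the growing dimension $m$. It applies even when $\nu$ is discrete and the noise is polynomially small.

**Lemma 3.** *Let $\mathcal S$ be admissible, let $\mathcal L_k$ be the law of $y_k/\sqrt{v_k}$ given $\Phi$, and put $P_{k,r}:=C_r/(r!\,v_k^{r/2})$. Then $\mathbf P_k$ is small w.o.p., and*

$$\mathbb E_\Phi\|\mathcal L_k-\mathcal E(1,\mathbf P_k)\|_{TV}\le C\delta^{D+1}.$$

Cumulants add under convolution, so this expansion can be split into two independent summands. One carries the orders up to $p$ and uses only a fraction $\eta$ of the variance. The other carries the orders from $q$ onwards.

**Lemma 4.** *Let $\alpha>2$ and $\eta\in(0,1)$. There exist a regular experiment with $\frac12\sum_k\lambda_k^2=(1-\eta)^{-q}\Lambda$ and a message $T=T(\Phi_{\mathcal S})$ taking at most $\exp(Cm^p\log m)$ values, with the following property. From $(z_1,\dots,z_K,T)$ alone, one can simulate $(y_1,\dots,y_K)$ with a total variation error whose mean over $\Phi$ tends to zero, uniformly over admissible $\mathcal S$.*

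### 5.3 Supports smaller than $m^2$

No cumulant has to be removed in this range. Lemma 3 is not available, however, and we instead expand the conditional law of one coordinate given all the others.

**Lemma 5.** *If $\alpha<2$, the observations $z_k=y_k/\sqrt{v_k}$ form a regular experiment with $\lambda_k=1/(\sqrt2\,v_k)$. In particular, $\frac12\sum_k\lambda_k^2=\Lambda$.*

### 5.4 From single atoms to the whole support

In the *Bernoulli model*, there are $n-s$ atoms, each active independently with probability $\pi_0:=(s-\sqrt s\log m)/(n-s)$. The support is admissible with probability tending to one. Let $\mu$ be its posterior law given $(\Phi,z_1,\dots,z_K)$, and put

$$N_\mu(\mathcal S):=|\{j\notin\mathcal S:\mu(\mathcal S\cup\{j\})>\mu(\mathcal S)\}|.$$

**Lemma 6.** *Consider the Bernoulli model and a regular experiment with $\frac12\sum_k\lambda_k^2=(\ell+o(1))\log m$, where $\beta-\alpha<\ell<\rho_d$. Then $N_\mu(\mathcal S)\ge m^{d+c}$ with probability tending to one.*

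**Lemma 7.** *For any law $\mu$ on the subsets of a finite set, any non-empty family $\mathcal A$ of subsets and any $N>0$,*

$$\mu(\mathcal A)\le\mu(N_\mu<N)+\frac{\log_2|\mathcal A|}{2N}.$$

*Proof.* We may assume that $\mathcal A$ consists of the $|\mathcal A|$ most probable sets. Let $\mathcal A_t:=\{\mathcal S\in\mathcal A:\mu(\mathcal S)>t\}$. If $\mathcal S\in\mathcal A_t$, every neighbor counted by $N_\mu(\mathcal S)$ also belongs to $\mathcal A_t$. Section 3.3 gives

$$\sum_{\mathcal S\in\mathcal A}\mu(\mathcal S)N_\mu(\mathcal S)=\int_0^\infty\sum_{\mathcal S\in\mathcal A_t}N_\mu(\mathcal S)\,dt\le\frac{\log_2|\mathcal A|}2\int_0^\infty|\mathcal A_t|\,dt\le\frac{\log_2|\mathcal A|}2 .$$

Markov's inequality concludes. ∎

**Theorem 2.** *Assume (2), fix $d\in[p,\alpha)$ and $\varepsilon>0$, and suppose that $\Lambda\le(1-\varepsilon)\rho_d\log m$. Let $\mathcal S$ be uniform among the supports of size $s$. Then every estimator $\widehat{\mathcal S}$ satisfies $|\widehat{\mathcal S}\triangle\mathcal S|>m^d$ with probability tending to one.*

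*Proof.* An estimator can ignore additional measurement vectors. Each additional vector with noise level $\sigma_1$ increases $\Lambda$ by an amount between $m^{-C}$ and $o(1)$. After enlarging $C_0$, we may therefore assume that $\Lambda=(\ell_0+o(1))\log m$ with $\beta-\alpha<\ell_0<\rho_d$.

The estimator yields one for the Bernoulli model when $|\mathcal S|\le s$ is revealed. Append $s$ fresh atoms, activate $s-|\mathcal S|$ of them, add their simulated contribution to the data, and permute the $n$ atoms at random. This produces exactly model (1) with a uniform support. Restricting the output to the original atoms does not increase the number of errors.

If $\alpha>2$, apply Lemma 4 with $\eta$ so small that $\ell:=(1-\eta)^{-q}\ell_0<\rho_d$. If $\alpha<2$, apply Lemma 5, with $\ell:=\ell_0$ and an empty message $T$. Up to a change of $o(1)$ in its success probability, the estimator is now a function of $\Phi$, of the observations of a regular experiment, of the pair $(T,|\mathcal S|)$ and of an independent random seed.

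Given $\Phi$, the observations and the seed, let $\mathcal A$ contain every set within Hamming distance $m^d$ of the output for some value of $(T,|\mathcal S|)$. Since $d\ge p$, we have $\log|\mathcal A|\le Cm^d\log m$. Making at most $m^d$ errors requires $\mathcal S\in\mathcal A$. By Lemmas 6 and 7,

$$\mathbb P[\mathcal S\in\mathcal A]=\mathbb E\,\mu(\mathcal A)\le\mathbb P[N_\mu(\mathcal S)<m^{d+c}]+Cm^{-c}\log m\longrightarrow0.\qquad∎$$

## 6 Conclusion

For independent non-Gaussian coefficients, polynomially many measurement vectors compensate for any polynomial noise level and any non-critical polynomial support size. Equation (3) gives the exact price, and a polynomial-time algorithm pays no more.

The results are asymptotic, and the algorithm uses the noise variances. Unlike the guarantees of [1], they concern random atoms and coefficients. They do not cover bounded $v_k$ or the critical exponents $\alpha\in\mathcal O$, where the jumps of $K^\star$ take place.

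## Appendix: Technical proofs

### A.1 Proof of Lemma 1

Put $u_k:=\langle\phi,y_k\rangle/\sqrt{v_k}$. The generating function of the $H_l$ shows that $\mathbb EH_l(u_k)=v_k^{-l/2}M_l$, where

$$1+\sum_{l\ge2}M_l\frac{\zeta^l}{l!}=\exp\Big(\sum_{l\ge2}C_l(\phi)\frac{\zeta^l}{l!}\Big).$$

By (5), $|M_l|\le Cv_*^{(l-1)/2}$. For $2\le l\le q$ we have $W_l\ge W_q\ge1$, and

$$\sqrt{W_l}\,(\widehat M_l-M_l)=\sum_k\omega_k\big(H_l(u_k)-\mathbb EH_l(u_k)\big),\qquad\omega_k:=\frac{v_k^{-l/2}}{\sqrt{W_l}}.$$

Here $\sum_k\omega_k^2=1$ and $\omega_k\le m^{-c}$. By Section 3.2, each $H_l(u_k)$ has variance $l!+o(1)$. Truncation at $|u_k|\le\log m$ has a negligible effect on probabilities, means and variances, and makes every summand $O(m^{-c})$.

Bernstein's inequality now gives the claimed tail bound for $\widehat M_r-M_r$. It also gives $|\widehat M_l-M_l|\le W_l^{-1/2}\log m$ w.o.p., and hence $|\widehat M_l|\le Cv_*^{(l-1)/2}$.

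The difference $\widehat C_r-\widehat M_r$ is a fixed polynomial in the $\widehat M_l$. Each of its monomials has at least two factors, whose indices sum to $r$. Since $W_l\ge v_*^{r-l}W_r$, replacing one factor $\widehat M_l$ by $M_l$ changes a monomial by at most

$$C\,\frac{\log m}{\sqrt{W_l}}\,v_*^{(r-l-1)/2}\le\frac{C\log m}{\sqrt{v_*W_r}}.$$

Thus $\widehat C_r-C_r=\widehat M_r-M_r+o(W_r^{-1/2})$ w.o.p. ∎

### A.2 Proof of Lemma 2

We have $G_{ij}=\langle\psi_i,\psi_j\rangle$ for $\psi_j:=p^{p/2}\phi_j^{(1)}\otimes\dots\otimes\phi_j^{(p)}$. Let $U$ be a fixed tensor. Condition on the absolute values of the entries of $\phi_j$, which are at most $m^{-1/2}\log m$ w.o.p. Then $\langle U,\psi_j\rangle$ is a multilinear polynomial in independent signs, with $L^2$ norm at most $C\|U\|_2(m^{-1/2}\log m)^p$. With $\Gamma:=m^{-p/2+\eta/4}$, hypercontractivity gives

$$\mathbb P\big[|\langle U,\psi_j\rangle|>\Gamma\|U\|_2\big]\le n^{-10}.$$

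Put $U_e:=\sum_ie_i\psi_i$. Call $j\notin\operatorname{supp}e$ *exceptional for $e$* if $|\langle U_e,\psi_j\rangle|>\Gamma\|U_e\|_2$. These events are independent given the atoms in $\operatorname{supp}e$. More than $N/2$ of them thus occur with probability at most $n^{-9N/2}$. There are at most $(3n)^N$ sign vectors with at most $N$ non-zero entries. So, with probability tending to one, for every $N$, each such vector has at most $N/2$ exceptional indices. We may also assume $G_{jj}\le2$ for all $j$.

Let $\omega(N)$ be the maximum of $|\langle U_e,U_f\rangle|$ over such vectors with disjoint supports. For arbitrary $e,f$ and a uniformly random $I\subseteq[n]$,

$$\sum_{i\ne j}e_if_jG_{ij}=4\,\mathbb E_I\langle U_{e\mathbf 1_I},U_{f\mathbf 1_{I^c}}\rangle .$$

This is at most $4\omega(N)$ in absolute value. In particular, $\|U_e\|_2^2\le2N+4\omega(N)$.

Given disjointly supported $e,f$, restrict $f$ to the indices exceptional for $e$, obtaining $f'$. Then restrict $e$ to the indices exceptional for $f'$. Bounding the discarded terms gives

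$$\omega(N)\le\omega(\lfloor N/2\rfloor)+2N\Gamma\sqrt{2N+4\omega(N)} .$$

Since $\omega$ is non-decreasing and $\omega(0)=0$, iteration yields $\omega(N)\le4N\Gamma\sqrt{2N+4\omega(N)}$. For $N\le m^{p-\eta}$ we have $\Gamma\sqrt N\le m^{-\eta/4}$, so $\omega(N)/N\to0$ uniformly. ∎

### A.3 Proof of Lemma 3

We drop the index $k$. Let $\chi(\zeta):=\mathbb Ee^{\zeta x}$ for $x\sim\nu$. The Laplace transform of $\mathcal L$ is $e^{\langle w,w\rangle/2}F(w)$, where

$$F(w)=\exp\Big(-\frac{s\langle w,w\rangle}{2mv}\Big)\prod_{j\in\mathcal S}\chi\Big(\frac{\langle\phi_j,w\rangle}{\sqrt v}\Big).$$

Fourier inversion of the measure tilted by $e^{\langle y,\cdot\rangle}$, which is valid since $\sigma>0$, shows that $\mathcal L$ has density $\gamma_1(y)\,\mathbb E_gF(y+\mathrm ig)$. The same formula with $F_{\mathbf P}$ gives the density of $\mathcal E(1,\mathbf P)$. From now on, $w=y+\mathrm ig$ with $y,g$ independent standard Gaussian vectors.

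**Typical $w$.** Put $\varrho:=\sqrt s/v$. Since $v\ge s/m$, we have $1/v\le\varrho\le\delta^4m^{o(1)}$. For fixed $w$ with $\|w\|_2^2=m$, the centered part of $P_r(w)$ has $L^b$ norm at most $C\sqrt s\,v^{-r/2}$. Its mean is $O(\varrho\log m)$ for $r=2$, zero for $r=3$, and $O(sv^{-r/2})$ for $r\ge4$. All these quantities are $O(\varrho^{r/2}\log m)$.

By homogeneity, every $L^b$ norm of $P_r(w)$ over $(\Phi,w)$ is at most $\delta^{2r}m^{o(1)}$. Hence $\mathbf P$ is small w.o.p., and $\mathbb E|F_{\mathbf P}(w)|^2\le C$. Also, w.o.p., $|P_r(w)|\le\delta^r$ for all $r\le D$ and $|\langle\phi_j,w\rangle|\le\log m$ for all $j\in\mathcal S$. On this event, the Taylor expansion of $\log\chi$ at zero gives

$$F(w)=\exp\Big(\sum_{r=2}^DP_r(w)+O\big(s(v^{-1/2}\log m)^{D+1}\big)\Big)=F_{\mathbf P}(w)+O(\delta^{D+1}).\tag{7}$$

**Moderate $w$.** Since $\nu$ is sub-Gaussian,

$$\tfrac12\big(|\chi(\zeta)|^2+|\chi(-\zeta)|^2\big)=\mathbb E\cosh(\zeta x+\bar\zeta x')=1+\operatorname{Re}\zeta^2+O\big(|\zeta|^4e^{C|\zeta|^2}\big).$$

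For fixed $w$, the variable $\zeta=\langle\phi_j,w\rangle/\sqrt v$ is symmetric and sub-Gaussian at scale $\|w\|_2/\sqrt{mv}$, with $\mathbb E\zeta^2=\langle w,w\rangle/(mv)$. For a small constant $c_1$ and $\|w\|_2^2\le c_1mv$, it follows that

$$\mathbb E_\Phi|F(w)|^2\le\exp\Big(\frac{(s-|\mathcal S|)\|w\|_2^2}{mv}+\frac{Cs\|w\|_2^4}{(mv)^2}\Big).$$

This is at most $2$ when $\|w\|_2^2\le16m$. Because $s\le mv$, it is at most $e^{\|w\|_2^2/8}$ throughout the range if $c_1$ is small enough. Moreover,

$$\mathbb E\big[e^{\|w\|_2^2/8};\ \|w\|_2^2>16m\big]\le e^{-2m}\,\mathbb Ee^{\|w\|_2^2/4}=e^{-2m}2^m\le1 .$$

Thus $\mathbb E[|F(w)|^2;\ \|w\|_2^2\le c_1mv]\le3$. Combining (7) with the Cauchy–Schwarz inequality on the complementary event gives

$$\mathbb E\big[|F(w)-F_{\mathbf P}(w)|;\ \|w\|_2^2\le c_1mv\big]\le C\delta^{D+1}.\tag{8}$$

**Large $w$.** Let $y\in\mathcal Y:=\{\|y\|_2^2\le2m\}$ and $\|w\|_2^2>c_1mv$, so that $\|g\|_2^2\ge c_1mv/2$. For $t:=\langle\phi_j,g\rangle/\sqrt v$, (6) gives

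$$\mathbb E_{\phi_j}|\chi(\mathrm it)|^2=\mathbb E\cos(t(x-x'))\le1-c.$$

Restoring the real part of the argument changes $\chi$ by at most $\mathbb E|e^{x\langle\phi_j,y\rangle/\sqrt v}-1|=o(1)$ on average. Hence $\mathbb E_\Phi|F(w)|\le\exp(-cs+s\|g\|_2^2/(2mv))$. The Gaussian integral of this bound over $g$ equals $e^{-cs}(v/\sigma^2)^{m/2}\le e^{-cs}m^{Cm}$, which is negligible. The contribution of $F_{\mathbf P}$ to this range is negligible by Cauchy–Schwarz.

Together with (8), this bounds the mean $L^1$ distance between the two densities on $\mathcal Y$ by $C\delta^{D+1}$. Outside $\mathcal Y$, the mean total variation of $\mathcal E(1,\mathbf P)$ is negligible, again by Cauchy–Schwarz. Both measures have total mass one, so $\mathbb E\,\mathcal L(\mathcal Y^c)\le C\delta^{D+1}$ as well. ∎

### A.4 Proof of Lemma 4

For polynomials of bounded degree, hypercontractivity gives $\|FF'\|\le C\|F\|\|F'\|$. Homogeneous parts of different degrees are orthogonal, because the law of $y+\mathrm ig$ is invariant under multiplication by a phase. For fixed $\tau>0$, the measure with Laplace transform $e^{\tau\langle w,w\rangle/2}F(w)$ has density

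$$\gamma_\tau(z)\,\mathbb E_gF\big(z/\tau+\mathrm ig/\sqrt\tau\big).\tag{9}$$

It follows that every $L^b(\gamma_\tau)$ norm of the second factor is at most $C\|F\|$.

Write the density of $\mathcal E(\tau,\mathbf P)$ as $(1+h)\gamma_\tau$. Let $\mathcal E^+(\tau,\mathbf P)$ be the probability law with density proportional to $\max(1+h,\frac12)\gamma_\tau$. If $\mathbf P$ is small, then $\|h\|_{L^b}\le C\delta^2$ for every $b$. In that case $\|\mathcal E^+-\mathcal E\|_{TV}$ is negligible, and so is the difference between the normalizing constant and $1$.

**Simulation.** Write $\mathbf P_k=\mathbf P_k^{\rm lo}+\mathbf P_k^{\rm hi}$, separating the orders $r\le p$ from the orders $r\ge q$. The orders in between vanish. Put $\tau:=1-\eta$ and define the experiment by

$$\sqrt\tau\,z_k\sim\mathcal E^+(\tau,\mathbf P_k^{\rm hi}).$$

Let $T$ list the coefficients of $C_2,\dots,C_p$, rounded to multiples of $m^{-A}$. There are $O(m^p)$ of them, each polynomially bounded, so $T$ takes at most $\exp(Cm^p\log m)$ values. For $A$ large enough, $T$ determines, for every $k$, a sequence $\widetilde{\mathbf P}_k^{\rm lo}$ whose terms are within $\delta^{D+1}$ of those of $\mathbf P_k^{\rm lo}$ in norm.

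The simulator draws independent vectors $\xi_k\sim\mathcal E^+(\eta,\widetilde{\mathbf P}_k^{\rm lo})$ and outputs $\sqrt{v_k}(\sqrt\tau z_k+\xi_k)$. Suppose that $\mathbf P_k$ is small. The polynomial $F_{\mathbf P_k^{\rm lo}}F_{\mathbf P_k^{\rm hi}}-F_{\mathbf P_k}$ is a fixed linear combination of products of the $P_{k,r}$ of total degree greater than $D$. Its norm is thus at most $C\delta^{D+1}$, and rounding adds an error of the same order. By (9),

$$\big\|\mathcal E^+(\tau,\mathbf P_k^{\rm hi})*\mathcal E^+(\eta,\widetilde{\mathbf P}_k^{\rm lo})-\mathcal E(1,\mathbf P_k)\big\|_{TV}\le C\delta^{D+1}.$$

By Lemma 3, the mean total error is at most $CK\delta^{D+1}$. It tends to zero when $D$ is large enough.

**Regularity.** Suppose again that $\mathbf P_k$ is small. Adding an atom $\phi$ adds $Q_r(w):=\kappa_r\langle\phi,w\rangle^r/(r!\,v_k^{r/2})$ to $P_{k,r}$ for $q\le r\le D$. Since $\|Q_r\|\le Cv_k^{-r/2}$ and $v_k^{-1/2}\le\delta$, the sequence remains small. Moreover, $F_{\mathbf P_k^{\rm hi}}$ changes by $Q_q$ plus a polynomial of norm at most $C\delta v_k^{-q/2}$. By (9), $h(\sqrt\tau z)$ changes by

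$$\frac{\lambda_k}{\sqrt{q!}}H_q(\langle\phi,z\rangle)+R(z),\qquad\lambda_k:=\frac{\kappa_q}{\sqrt{q!}\,(\tau v_k)^{q/2}},\qquad\|R\|_{L^b(\gamma_1)}\le C\delta|\lambda_k| .$$

Under $\gamma_1$, w.o.p., both versions of $|h|$ are at most $\delta$, $|R|\le\sqrt\delta\,|\lambda_k|$ and $|\langle\phi,z\rangle|\le\log m$. The inequalities of (R1) hold on this event. Both laws of $z_k$ have densities relative to $\gamma_1$ that are within $C\delta$ of $1$ in $L^2(\gamma_1)$. Cauchy–Schwarz therefore transfers the event to both laws, and also gives (R2). ∎

### A.5 Proof of Lemma 5

Section 3.2 gives (R2) and the first inequality of (R1). To prove the second, drop the index $k$ and, by rotation invariance, fix $\phi$. The superscript $\perp$ denotes projection orthogonally to $\phi$.

Let $f$ be the conditional density of $u:=\langle\phi,y\rangle/\sqrt v$ given $(\Phi_{\mathcal S},y^\perp)$, when $\phi$ is inactive. Activating $\phi$ does not change the law of $y^\perp$, and

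$$1+\Delta(\phi)=\mathbb E_{x\sim\nu}f(u-x/\sqrt v)\big/f(u).\tag{10}$$

Write the Laplace transform of $f$ as $e^{\zeta^2/2}F(\zeta)$. We show that $F$ is close to $1$ on a large disc and that $f$ has almost no high frequencies.

**Replicas.** Write $\langle\phi,\phi_j\rangle=\epsilon_ja_j$ with $a_j\ge0$. The signs $\epsilon_j$ are uniform and independent of $(\Phi_{\mathcal S}^\perp,y^\perp)$ and of the coefficients, while $a_j$ is a function of $\phi_j^\perp$. Let $x^1,\dots,x^b$ be independent draws from the conditional law of the coefficient vector given $(\Phi_{\mathcal S},y^\perp)$. They are independent of the signs. Each one, taken separately, has law $\nu^{\otimes\mathcal S}$ and is independent of $\Phi_{\mathcal S}$.

Let $\mathbb P_0$ be the law under which $\Phi_{\mathcal S},x^1,\dots,x^b$ are all independent. For any event $\mathcal B$ concerning these variables,

$$\mathbb P(\mathcal B)\le e^{-m}+m^{Cbm}\,\mathbb P_0(\mathcal B).\tag{11}$$

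Indeed, the posterior density relative to the prior is at most $\sigma^{-(m-1)}/f^\perp(y^\perp)$, where $f^\perp$ is the density of $y^\perp$ given $\Phi_{\mathcal S}$. Except with probability $e^{-2m}$, $y^\perp$ lies in a fixed cube of polynomial side length. Comparing with the volume of that cube shows that $f^\perp(y^\perp)\ge m^{-Cm}$ except with probability $e^{-m}$. This proves (11).

Put $\eta:=c_0/20$. Let $\mathcal G$ be the event that, for all $i,i',j$,

$$\sqrt m\,a_j\le m^\eta,\qquad|x_j^i|\le m^\eta,\qquad\Big|\sum_{j\in\mathcal S}a_j^2x_j^ix_j^{i'}-\mathbf 1_{i=i'}\frac sm\Big|\le vm^{-\eta}.$$

The first two conditions fail with probability at most $e^{-cm^{2\eta}}$. Under $\mathbb P_0$, the correspondingly truncated summands are independent and bounded by $m^{4\eta-1}$. Their sum has mean $\mathbf 1_{i=i'}s/m+o(vm^{-\eta})$. Since $s\le mv$, Hoeffding's inequality bounds the probability of the stated deviation by $2\exp(-cvm^{1-10\eta})\le2\exp(-cm^{1+c_0/2})$. By (11), $\mathbb P(\mathcal G^c)\le e^{-m^\eta}$.

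**Low frequencies.** Let $b$ be even and $|\zeta|\le m^{\eta/4}$. Let half of $\zeta_1,\dots,\zeta_b$ equal $\zeta$ and the others $\bar\zeta$. With $u^i:=v^{-1/2}\sum_j\epsilon_ja_jx_j^i$,

$$\mathbb E|F(\zeta)|^b=\mathbb E\exp\Big(\sum_i\zeta_iu^i-\frac s{2mv}\sum_i\zeta_i^2\Big).$$

Averaging over the signs turns $\exp(\sum_i\zeta_iu^i)$ into $\prod_j\cosh(v^{-1/2}a_j\sum_i\zeta_ix_j^i)$. On $\mathcal G$, the expansion $\log\cosh t=t^2/2+O(|t|^4)$ shows that the averaged integrand is

$$\exp\Big(O(|\zeta|^2m^{-\eta})+O\big(sm^{9\eta}/(mv)^2\big)\Big)=1+o(1).$$

For $t^2\le cmv$, we have $\mathbb Ee^{tu^i}\le\mathbb E\exp(Ct^2\sum_ja_j^2/v)\le e^{Ct^2}$. By Hölder's inequality, $\mathcal G^c$ therefore contributes at most $C\exp(-m^\eta/2+C|\zeta|^2)=o(1)$. Thus $\mathbb E|F(\zeta)|^b\le2$.

Put $R:=m^{\eta/12}$. As $b$ is arbitrary, the mean of $|F|$ on the circle $|\zeta|=R^3$ is at most $R$ w.o.p. Since $F$ is entire and $F(0)=1$, Cauchy's formula gives

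$$\sup_{|\zeta|\le2R}|F(\zeta)-1|\le4/R\qquad\text{w.o.p.}\tag{12}$$

**High frequencies.** Let $\widehat f$ be the characteristic function of $f$. We claim that

$$\int_{|\omega|\ge R}|\omega|^3\,|\widehat f(\omega)|\,d\omega\le e^{-m^c}\qquad\text{w.o.p.}\tag{13}$$

If $\sigma^2\ge v/2$, this follows from $|\widehat f(\omega)|\le e^{-\omega^2/4}$. Otherwise $|\mathcal S|\ge mv/3$, and we use

$$\mathbb E|\widehat f(\omega)|^2=e^{-\sigma^2\omega^2/v}\,\mathbb E\prod_j\cos\big(\omega v^{-1/2}a_j(x_j^1-x_j^2)\big).$$

By (6) and Chernoff's inequality, the product is at most $\exp(-c\min(mv,\omega^2))$ in absolute value, except with $\mathbb P_0$-probability $e^{-cmv}$. By (11), $\mathbb E|\widehat f(\omega)|^2\le e^{-m^c}e^{-\sigma^2\omega^2/v}$ for $|\omega|\ge R$. As $v/\sigma^2\le m^C$, integration and Markov's inequality give (13).

**Inversion.** For $0\le l\le3$,

$$f^{(l)}(u)=\frac1{2\pi\mathrm i}\int_{-\mathrm i\infty}^{\mathrm i\infty}(-\zeta)^le^{-\zeta u+\zeta^2/2}F(\zeta)\,d\zeta .$$

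Let $|u|\le2\log m$. Discard $|\zeta|>R$ using (13), and move the remaining segment to $\operatorname{Re}\zeta=u$. The horizontal sides contribute at most $e^{-R^2/3}$. By (12) and $H_l(u)=\mathbb E(u+\mathrm ig)^l$,

$$f^{(l)}(u)=\gamma_1(u)\big((-1)^lH_l(u)+O(m^{-c})\big).$$

Now let $|u|\le\log m$ in (10). The values $|x|>m^\eta$ contribute at most $e^{-m^c}$, because $f\le\sqrt v/\sigma$. For the other values, a second-order Taylor expansion with the above bound on $f'''$ gives

$$\Delta(\phi)=\frac{H_2(u)}{2v}+O\Big(\frac{m^{-c}}{v}\Big).$$

The events (12) and (13) depend only on $(\Phi_{\mathcal S},y^\perp)$, so they hold w.o.p. under both laws in (R1). ∎

### A.6 Proof of Lemma 6

Condition on an admissible $\mathcal S$. Let $\mathcal G_k(\phi)$ be the event in (R1) and put $\widetilde\Delta_k(\phi):=\Delta_k(\phi)\mathbf 1_{\mathcal G_k(\phi)}$, so that $|\widetilde\Delta_k|\le m^{-c}$.

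Given $\Phi_{\mathcal S}$, call $\phi$ *good* if, for every $k$, $\mathcal G_k(\phi)$ fails with probability at most $\lambda_k^2/m$ under both densities. By Markov's inequality, with probability tending to one, $\Phi_{\mathcal S}$ satisfies (R2) and the good vectors have measure $1-o(1)$. Fix such a $\Phi_{\mathcal S}$.

The mean of $\widetilde\Delta_k(\phi)$ is the difference between the two probabilities of $\mathcal G_k(\phi)$. For good $\phi,\phi'$, this and (R1)–(R2) give

$$|\mathbb E\widetilde\Delta_k(\phi)|\le\lambda_k^2/m,\qquad\mathbb E\,\widetilde\Delta_k(\phi)\widetilde\Delta_k(\phi')=\lambda_k^2\big(\langle\phi,\phi'\rangle^q+O(m^{-c})\big).$$

Let $L(\phi):=\sum_k\log(1+\widetilde\Delta_k(\phi))$ and $\lambda^2:=\sum_k\lambda_k^2=O(\log m)$. For fixed real $\theta$, a second-order expansion of $(1+\widetilde\Delta_k)^\theta$ and independence over $k$ yield

$$\mathbb Ee^{\theta L(\phi)}\sim e^{\theta(\theta-1)\lambda^2/2},\qquad\mathbb Ee^{\theta L(\phi)+\theta L(\phi')}\sim e^{\theta(\theta-1)\lambda^2+\theta^2\lambda^2\langle\phi,\phi'\rangle^q},$$

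uniformly over good $\phi,\phi'$. For independent uniform $\phi,\phi'$, we have $\mathbb E\exp(C\log m\,\langle\phi,\phi'\rangle^2)\to1$. Chebyshev's inequality then shows that, with probability tending to one over the observations,

$$\Psi(\theta):=\mathbb E_\phi\big[e^{\theta L(\phi)};\ \phi\text{ good}\big]=m^{\ell\theta(\theta-1)+o(1)}.$$

Fix $\theta,\eta>0$. Markov's inequality with $\Psi(\theta\pm\eta)$ shows that the vectors with $|L(\phi)/\log m-\ell(2\theta-1)|>2\ell\eta$ contribute at most a fraction $m^{-\ell\eta^2+o(1)}$ of $\Psi(\theta)$. Bounding $e^{\theta L}$ from above on the remaining vectors gives

$$\mathbb P_\phi\big[L(\phi)\ge\ell(2\theta-1-2\eta)\log m\big]\ge m^{-\ell\theta^2-2\ell\theta\eta-o(1)}.$$

Let $\theta_0:=(\beta-\alpha+\ell)/(2\ell)$. The quantity $\ell\theta_0^2=(\beta-\alpha+\ell)^2/(4\ell)$ increases with $\ell>\beta-\alpha$ and equals $\beta-d$ at $\ell=\rho_d$. It is therefore smaller than $\beta-d$. Taking $\theta=\theta_0+2\eta$ with $\eta$ small, we obtain

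$$\mathbb P_\phi\big[L(\phi)\ge(\beta-\alpha+c)\log m\big]\ge m^{d-\beta+2c}.$$

Given $\mathcal S$, $\Phi_{\mathcal S}$ and the observations, the $m^{\beta+o(1)}$ inactive atoms are independent and uniform. With probability tending to one, at least $m^{d+c}$ of them satisfy this inequality on $L$. By (R1), all the events $\mathcal G_k(\phi_j)$ with $j\notin\mathcal S$ hold w.o.p. Since $\pi_0=m^{\alpha-\beta+o(1)}$, each of these atoms satisfies

$$\frac{\mu(\mathcal S\cup\{j\})}{\mu(\mathcal S)}=\frac{\pi_0}{1-\pi_0}\,e^{L(\phi_j)}\ge m^{c-o(1)}>1.\qquad∎$$
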